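\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\fma}{\mathrm{fma}}
\newcommand{\ufp}{\mathrm{ufp}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dbl}{\mathrm{double}}
\newcommand{\sgl}{\mathrm{single}}
\newcommand{\sgld}{\mathrm{single}_{\bigtriangledown}}
\newcommand{\sglu}{\mathrm{single}_{\bigtriangleup}}
\newcommand{\cnt}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Error Bound for Accurate-Mode Ozaki-II Emulation
with the Standard INT8 Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ozaki-II scheme assembles a single- or double-precision matrix product from
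INT8 products by means of the Chinese Remainder Theorem.
Uchino, Ozaki, and Imamura derived a componentwise error bound for its accurate
mode from five lemmas, one of which rests on an exhaustive computer evaluation.
We derive the same bound from two short lemmas.
The setting is theirs: their list of moduli, an inner dimension of at most
$2^{17}$, their accuracy model for the logarithm, no zero row or column in
$|A||B|$, and no floating-point overflow or underflow.
The proof uses the fact that the bound leaves almost one bit unused in each
scaling exponent.
This slack allows the reconstruction to be analyzed as a single floating-point
sum, by counting roundings.
A two-case argument and a table of 48 numbers replace the exhaustive evaluation.
The proof also removes one term of the bound and lowers the constants in all the
others.
\end{abstract}

\begin{keyword}
rounding error analysis \sep matrix multiplication \sep Ozaki-II scheme \sep
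Chinese Remainder Theorem
\MSC 65G50 \sep 68W40
\end{keyword}

\end{frontmatter}

%====================
\section{Introduction}
%====================

\subsection{Introduction}

Current accelerators multiply INT8 matrices much faster than FP32 or FP64
matrices.
The Ozaki-II scheme~\cite{OUI,UOI25} exploits this difference.
It scales and truncates the factors to integer matrices, multiplies them modulo
several small integers, and recovers the product by the Chinese Remainder
Theorem (CRT).
In the INT8 implementation, both the scaling and the recovery use floating-point
arithmetic.
Uchino, Ozaki, and Imamura~\cite[Theorem~2]{UOI} gave an error bound for the
accurate mode of the scheme that accounts for all of these roundings.

This paper gives a shorter proof of their theorem, for the same algorithm and
moduli and under the same assumptions, which are listed in
Section~\ref{sec:notation}.
Two observations shorten the argument.
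First, each inverse scaling factor is at most $0.51$ times the value that the
theorem allows.
The reconstruction error is multiplied by two such factors, so we can afford to
overestimate it by a factor of three.
A plain count of roundings achieves this, and no separate analysis of the
accumulation is needed.
Second, the integer product must stay away from the ends of the CRT range.
The directed rounding of one constant in the algorithm guarantees this, except
where an auxiliary integer equals $1$.
In that case the product is bounded by a power of two, and it suffices to look
at the significand of the product of the moduli.

\subsection{Notation}\label{sec:notation}

We mostly keep the symbols of~\cite{UOI}.
The FP32 and FP64 numbers form the sets $\mathbb{F}_{32}$ and $\mathbb{F}_{64}$,
with unit roundoffs $u_{32}=2^{-24}$ and $u_{64}=2^{-53}$.
The maps $\sgl$ and $\dbl$ round to nearest in these formats, and $\sgld$ and
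$\sglu$ round downward and upward to FP32.
An expression inside $\fl(\cdot)$ is evaluated in FP64 with rounding to nearest,
and $\fma(x,y,z)$ is $xy+z$ with one rounding.
The maps $\mathrm{round}$ and $\mathrm{trunc}$ round to an integer, to nearest
and toward zero, respectively.
We put $\mathrm{mod}(x,p):=x-p\cdot\mathrm{round}(x/p)$, and
$\ufp(x):=2^{\lfloor\log_2x\rfloor}$ for $x>0$.
Absolute values, inequalities, roundings, and powers $2^X$ act entrywise, and
$\circ$ is the entrywise product.
All entries of the matrix $E$ and of the vector $v\in\mathbb{R}^k$ are $1$.

Throughout, $A\in\mathbb{F}_b^{m\times k}$ and $B\in\mathbb{F}_b^{k\times n}$,
where $b\in\{32,64\}$ and $k\le2^{17}$.
We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item The FP32 logarithm satisfies
$|\mathrm{log2f}(x)-\log_2x|\le4u_{32}\log_2x$ for $1\le x\in\mathbb{F}_{32}$.
\item No row or column of $|A||B|$ is zero.
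\item No floating-point overflow or underflow occurs.
\end{enumerate}
Assumption (A1) is \cite[(1)]{UOI}.
Assumption (A2) excludes the trivial cases set aside
in~\cite[Section~1.2]{UOI}; it says exactly that the logarithms in the algorithm
and in the bound are finite.
Assumption (A3) is tacit in the statement of \cite[Theorem~2]{UOI} but is used
in its proof.
It cannot be dropped: for the $1\times1$ matrices $A=B=(2^{-1000})$, the output
is $0$ and the bound fails.

%====================
\section{Related Work}
%====================

\subsection{Long-Multiplication-Based Methods}

The Ozaki-I scheme~\cite{OOOR} cuts each factor into slices whose pairwise
products can be formed exactly.
Ootomo, Ozaki, and Yokota~\cite{OOY} adapted it to integer matrix engines, and
Abdelfattah et al.~\cite{ADFMT} analyzed the integer version.
These methods have no modular reconstruction, so their analyses do not cover the
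steps considered here.

\subsection{CRT-Based Methods}\label{sec:related}

The Ozaki-II scheme is due to Ozaki, Uchino, and Imamura~\cite{OUI}, and its INT8
implementation was developed in~\cite{UOI25}.
The analysis in~\cite{UOI} is the closest work to ours, and it is the only
earlier derivation of the bound that we know of.
We take three ideas from it: the leftmost estimate in~\eqref{eq:log}, the
exactness of the leading sum in double precision, and the comparison of the error
in the CRT quotient with a margin left by the scaling.
Each is proved below, and no result of~\cite{UOI} is assumed.
Finding the CRT quotient from an approximate sum is an older technique, known as
the explicit CRT; see Montgomery and Silverman~\cite{MS} and Bernstein and
Sorenson~\cite{BS}.

Later studies treat other variants of the scheme.
Kawakami and Takahashi~\cite{KT} redesign the scaling of the fast mode.
Brower, Caday, and Gunnels~\cite{BCG} and Carson and Ma~\cite{CM} choose the
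parameters from a target accuracy.
The bound in~\cite{CM} assumes exact reconstruction, and that paper refers
to~\cite{UOI} for the inexact case.
Kouya~\cite{Kouya} and Rostovskis and Platonenko~\cite{RP} reconstruct exactly
in integer arithmetic.
The latter authors obtain a brief argument for the quotient by changing the
scaling so that only half of the CRT range is used.
In the present paper the algorithm of~\cite{UOI} is left unchanged.

%====================
\section{Ozaki-II Scheme Using INT8 Matrix Engines}
%====================

This section restates the algorithm of \cite[Section~3]{UOI}.

\subsection{Determination of Constants}

Let $2\le N\le49$, and let $p_1,\dots,p_N\in[2,256]$ be pairwise coprime
integers.
A standing assumption of \cite[Section~3.1]{UOI} is that they are the first $N$
entries of the following list, in which case we call them the \emph{standard
moduli}:
\begin{equation*}
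\begin{gathered}
256,255,253,251,247,241,239,233,229,227,223,217,211,199,197,193,191,\\
181,179,173,167,163,157,151,149,139,137,131,127,113,109,107,103,101,\\
97,89,83,79,73,71,67,61,59,53,47,43,41,37,29.
\end{gathered}
\end{equation*}
Put
\[
\PP:=\prod_{\ell=1}^Np_\ell,\qquad
\rho:=\sum_{\ell=1}^N\lfloor p_\ell/2\rfloor,\qquad
\eta:=2^{1+\lceil\log_2\rho\rceil}u_{64},\qquad
s_\ell:=\frac{\PP}{p_\ell}q_\ell,
\]
where $q_\ell\in\{1,\dots,p_\ell-1\}$ is the inverse of $\PP/p_\ell$ modulo
$p_\ell$.
Thus
\begin{equation}\label{eq:sizes}
0<s_\ell<\PP,\qquad 2\le\rho\le49\cdot128=6272<2^{13},\qquad
4u_{64}\le\eta\le2^{14}u_{64}.
\end{equation}
Let $G:=\eta\cdot\ufp(\max_\ell s_\ell)$, which is a power of two with
$G\le\eta\PP$.
The stored constants are $\PP_1:=\dbl(\PP)$, $\PP_{inv}:=\dbl(1/\PP)$, and
\[
\begin{array}{llll}
b=32:\quad& s_{\ell1}:=\dbl(s_\ell), & s_{\ell2}:=0, & \PP_2:=0,\\[2pt]
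b=64:\quad& s_{\ell1}:=G\lfloor s_\ell/G\rfloor,\quad &
s_{\ell2}:=\dbl(s_\ell-s_{\ell1}),\quad & \PP_2:=\dbl(\PP-\PP_1).
\end{array}
\]
For $b=64$, \cite{UOI} specifies $s_{\ell1}$ by the number of leading bits of
$s_\ell$ that it keeps.
The last of these bits has weight $G$, so the two definitions agree.

\subsection{Determination of Scaling Vectors}

\begin{algorithm}[{\cite[Algorithm~2]{UOI}}]\label{alg:scale}
Put $L:=\frac12\log_2(\PP-1)-\frac12$, $\PP':=\sgld(L)$, and
$\kappa:=-\sgld(-0.5/(1-4u_{32}))$.
\begin{enumerate}[1:]
\item $\alpha_i:=\lfloor\log_2\max_h|a_{ih}|\rfloor$ and
$\beta_j:=\lfloor\log_2\max_h|b_{hj}|\rfloor$.
\item $\bar a_{ih}:=\lceil2^{5-\alpha_i}|a_{ih}|\rceil$,
$\bar b_{hj}:=\lceil2^{5-\beta_j}|b_{hj}|\rceil$,
$\bar C:=\bar A\bar B$, and $\bar D:=\sglu(\bar C)$.
\item $e_i:=\mathrm{log2f}(\max_h\bar d_{ih})$ and
$f_j:=\mathrm{log2f}(\max_h\bar d_{hj})$.
\item $\sigma_i:=\lfloor\sgld(\PP'-\kappa e_i)\rfloor$ and
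$\tau_j:=\lfloor\sgld(\PP'-\kappa f_j)\rfloor$
\quad(one FP32 fused multiply-add each).
\item $\mu_i:=5-\alpha_i+\sigma_i$ and $\nu_j:=5-\beta_j+\tau_j$.
\item $A':=\mathrm{trunc}(\diag(2^\mu)A)$ and
$B':=\mathrm{trunc}(B\,\diag(2^\nu))$.
\end{enumerate}
\end{algorithm}

The entries of $\bar A$ and $\bar B$ are integers in $[0,2^6]$.
Hence those of $\bar C$ are integers in $[0,2^{29}]$, and INT32 accumulation
computes them exactly.
By (A2), every row and column of $\bar C$ has a positive entry.

\subsection{Matrix Multiplication via INT8}

\begin{algorithm}[{\cite[Algorithms~1 and~3]{UOI}}]\label{alg:crt}
The output $C_b$ is obtained from $A'$, $B'$, $\mu$, and $\nu$ as follows.
\begin{enumerate}[1:]
\item $W_\ell:=\mathrm{mod}\bigl(\mathrm{mod}(A',p_\ell)\cdot
\mathrm{mod}(B',p_\ell),\,p_\ell\bigr)$
\quad(INT8 factors, INT32 accumulation).
\item $C'^{(1)}:=\fl(\sum_\ell s_{\ell1}W_\ell)$ and
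$C'^{(2)}:=\fl(\sum_\ell s_{\ell2}W_\ell)$.
\item $Q:=\mathrm{round}(\fl(\PP_{inv}C'^{(1)}))$.
\item $Y:=\fl\bigl(\fma(-Q,\PP_2,\fma(-Q,\PP_1,C'^{(1)})+C'^{(2)})\bigr)$.
\item $C'':=\sgl(Y)$ if $b=32$, and $C'':=Y$ if $b=64$.
\item $C_b:=\diag(2^{-\mu})\,C''\,\diag(2^{-\nu})$ \quad(exact by (A3)).
\end{enumerate}
\end{algorithm}

Line 1 is exact for $p_\ell<256$, because $127^2k<2^{31}$.
For $p_\ell=256$, an INT8 or INT32 wraparound changes a value only by a multiple
of $256$.
In both cases,
\begin{equation}\label{eq:W}
W_\ell\equiv A'B'\pmod{p_\ell},\qquad|W_\ell|\le\lfloor p_\ell/2\rfloor E.
\end{equation}

%====================
\section{Theoretical Results}
%====================

Inequality~\eqref{eq:main} below is the bound of \cite[Theorem~2]{UOI}.

\begin{thm}\label{thm:main}
Let $A\in\mathbb{F}_b^{m\times k}$ and $B\in\mathbb{F}_b^{k\times n}$, with
$b\in\{32,64\}$ and $k\le2^{17}$, and assume \textup{(A1)--(A3)}.
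Let $2\le N\le49$.
Let $p_1,\dots,p_N$ be the standard moduli or, more generally, any pairwise
coprime integers in $[2,256]$ such that
\begin{equation}\label{eq:gap}
\PP\ge(1+u_{32})\,\ufp(\PP).
\end{equation}
With the quantities of Algorithms~\ref{alg:scale} and~\ref{alg:crt}, define
$t:=1/\sqrt{2^5(\PP-1)}$ and
\begin{gather*}
e'_i:=\log_2\max_h\bar c_{ih},\qquad f'_j:=\log_2\max_h\bar c_{hj},\qquad
\alpha':=\alpha+\tfrac12e',\qquad\beta':=\beta+\tfrac12f',\\
\begin{aligned}
R_{32}&:=(1+u_{32})(N+2)u_{64}\rho\PP E+u_{32}|A'B'|,\\
R_{64}&:=(1+3u_{64})2^{1+\lceil\log_2\rho\rceil}(N+2)u_{64}^2\rho\PP E
+3u_{64}|A'B'|.
\end{aligned}
\end{gather*}
Then
\begin{align}
|AB-C_b|
&\le0.51\,t|A|v(2^{\beta'})^T+0.51\,t2^{\alpha'}v^T|B|
+0.79\,R_b\circ t^22^{\alpha'}(2^{\beta'})^T\label{eq:sharp}\\
&\le t|A|v(2^{\beta'})^T+t2^{\alpha'}v^T|B|
+(kE+R_b)\circ t^22^{\alpha'}(2^{\beta'})^T.\label{eq:main}
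\end{align}
\end{thm}

The proof uses one lemma for each algorithm.
Both are stated under the hypotheses of Theorem~\ref{thm:main}, although the
second does not need~\eqref{eq:gap}.

\begin{lem}[Scaling]\label{lem:scale}
For all $i$ and $j$,
\begin{gather}
2^{-\mu_i}\le0.51\,t2^{\alpha'_i},\qquad
2^{-\nu_j}\le0.51\,t2^{\beta'_j},\label{eq:fine}\\
|(A'B')_{ij}|\le\left(\tfrac12-2^{-26}\right)\PP.\label{eq:margin}
\end{gather}
\end{lem}

\begin{lem}[Reconstruction]\label{lem:crt}
If \eqref{eq:margin} holds for a pair $(i,j)$, then
$|(A'B'-C'')_{ij}|\le3(R_b)_{ij}$.
\end{lem}

By~\eqref{eq:margin}, one may replace $|A'B'|$ by $\frac12\PP E$ in $R_b$.
This gives the cheaper estimate \cite[(20)]{UOI}, again with the constants
of~\eqref{eq:sharp}.

%====================
\section{Proofs}
%====================

\subsection{Properties}

We use Stewart's relative error counter; see \cite[Section~3.4]{Higham}.
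An FP64 rounding to nearest multiplies its argument by a factor $1+\delta$ with
$|\delta|\le u_{64}$.
The symbol $\cnt r$ denotes a product of at most $r$ such factors, possibly a
different one at each occurrence and in each term of a sum.
We only need $r\le52$, and then
\begin{equation}\label{eq:count}
|\cnt r-1|\le(1+u_{64})^r-1\le1.01\,ru_{64}.
\end{equation}
Each term of an inner product of length $N$ passes through at most $N$
roundings.
Thus $\fl(\sum_\ell x_\ell y_\ell)=\sum_\ell x_\ell y_\ell\cnt N$ for any order
of summation, with or without fused operations.

The standard moduli satisfy~\eqref{eq:gap}, since Table~\ref{tab:sig} shows that
$\PP/\ufp(\PP)>1.01$ for every $2\le N\le 49$.
To reproduce the table, start from the value $1$ at $N=1$.
At step $N$, multiply by $p_N$ and divide by the power of two that brings the
result into $[1,2)$.
Carrying seven significant digits keeps the accumulated error below $10^{-4}$.

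\begin{table}[htbp]
\centering\small
\caption{The significand $\PP/\ufp(\PP)$ for the standard moduli, to within
$0.001$.}\label{tab:sig}
\begin{tabular}{c|cccccccccccc}
\hline
$N=2,\dots,13$ &1.992&1.969&1.930&1.863&1.753&1.637&1.490&1.333&1.182&1.029&1.745&1.438\\
$N=14,\dots,25$&1.118&1.721&1.297&1.936&1.369&1.914&1.294&1.688&1.075&1.318&1.555&1.810\\
$N=26,\dots,37$&1.966&1.052&1.077&1.068&1.886&1.606&1.342&1.080&1.705&1.292&1.797&1.165\\
$N=38,\dots,49$&1.438&1.640&1.820&1.905&1.816&1.674&1.386&1.018&1.368&1.753&1.013&1.836\\
\hline
\end{tabular}
\end{table}

\subsection{Proof of Lemma~\ref{lem:scale}}

\begin{proof}
In this proof $u:=u_{32}$.
The number $1/(1-4u)$ lies strictly between the adjacent FP32 numbers $1+4u$ and
$1+6u$, so $2\kappa=1+6u$.
Upward rounding increases a positive number by a factor of at most
$1+2u\le2^{3u}$.
Hence (A1) and $0\le e'_i\le29$ give
\begin{equation}\label{eq:log}
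(1+u)e'_i\le(1+6u)(1-4u)e'_i\le2\kappa e_i
\le(1+6u)(1+4u)(e'_i+3u)\le e'_i+2^{-15}.
\end{equation}
Since $0<L<2^8$, we have $L-2^{-16}<\PP'\le L$.
The integer $\lfloor\PP'-\kappa e_i\rfloor$ belongs to $\mathbb{F}_{32}$, so
downward rounding does not cross it, and it equals $\sigma_i$.
Therefore
\begin{equation}\label{eq:sigma}
L-\tfrac12e'_i-1-2^{-15}\le\sigma_i\le L-\tfrac12(1+u)e'_i,
\end{equation}
and the same holds for $\tau_j$ and $f'_j$.
As $t=2^{-L-3}$, the lower bound gives
\[
2^{-\mu_i}=2^{\alpha_i-5-\sigma_i}\le2^{-1+2^{-15}}\,t2^{\alpha'_i}
\le0.51\,t2^{\alpha'_i},
\]
and likewise for $\nu_j$.
This is~\eqref{eq:fine}.

Next, $|a'_{ih}|\le2^{\sigma_i}\bar a_{ih}$ and
$|b'_{hj}|\le2^{\tau_j}\bar b_{hj}$, so
\[
2|(A'B')_{ij}|\le X:=2^{1+\sigma_i+\tau_j}\bar c_{ij}.
\]
To obtain~\eqref{eq:margin}, we show that $X\le(1-u/2)\PP$.
We may assume that $\bar c_{ij}\neq0$.
Both $e'_i$ and $f'_j$ are at least $\log_2\bar c_{ij}$, and $2^{1+2L}=\PP-1$.
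The upper bound in~\eqref{eq:sigma} thus yields $X<\PP\,\bar c_{ij}^{\,-u}$.
\begin{itemize}
\item If $\bar c_{ij}\ge2$, then $X<2^{-u}\PP\le(1-u/2)\PP$, because
$2^{-x}\le1-x/2$ on $[0,1]$ by convexity.
\item If $\bar c_{ij}=1$, then $X$ is a power of two below $\PP$.
By~\eqref{eq:gap}, $X\le\ufp(\PP)\le\PP/(1+u)\le(1-u/2)\PP$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:crt}}

\begin{proof}
In this proof $u:=u_{64}$.
Let $x$, $w_\ell$, $c_1$, $c_2$, and $y$ be the $(i,j)$ entries of $A'B'$,
$W_\ell$, $C'^{(1)}$, $C'^{(2)}$, and $Y$.
The integer $s_\ell$ is congruent to $1$ modulo $p_\ell$ and to $0$ modulo the
other moduli.
By~\eqref{eq:W} and coprimality, there is an integer $z$ such that
\begin{equation}\label{eq:crt}
x=\sum_\ell s_\ell w_\ell-z\PP.
\end{equation}
We have $\sum_\ell|w_\ell|\le\rho$ and $|x|<\PP/2$, so $|z|<\rho+\frac12$ and
hence $|z|\le\rho$.

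\emph{The quotient.}
In both precisions, $0\le s_{\ell1}\le2\PP$ and
$|s_{\ell1}-s_\ell|\le2^{14}u\PP$ by~\eqref{eq:sizes}.
Also, $\fl(\PP_{inv}c_1)=\PP^{-1}\sum_\ell s_{\ell1}w_\ell\cnt{N+2}$.
Comparing with~\eqref{eq:crt} and using~\eqref{eq:count}, we find
\[
\left|\fl(\PP_{inv}c_1)-z-\frac x\PP\right|
\le\bigl(2^{14}+2.02(N+2)\bigr)\rho u
\le16488\cdot6272\,u<2^{27}u=2^{-26}.
\]
By~\eqref{eq:margin}, $|\fl(\PP_{inv}c_1)-z|<\frac12$, so $Q_{ij}=z$.
The number $y$ is therefore a floating-point evaluation of the
sum~\eqref{eq:crt}, and it remains to count the roundings in each term.

\emph{The case $b=32$.}
Counting also the roundings of the stored constants, we have
\[
y=(c_1-z\PP_1)\cnt1=\sum_\ell s_\ell w_\ell\cnt{N+2}-z\PP\cnt2.
\]
Hence $|y-x|\le1.01(N+4)u\rho\PP\le3(N+2)u\rho\PP$, and
\[
|\sgl(y)-x|\le(1+u_{32})|y-x|+u_{32}|x|\le3(R_{32})_{ij}.
\]

\emph{The case $b=64$.}
Every term and every partial sum of $\sum_\ell s_{\ell1}w_\ell$ is an integer
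multiple of $G$, of magnitude at most
$2\rho\,\ufp(\max_\ell s_\ell)\le2^{53}G$.
All of them lie in $\mathbb{F}_{64}$, so $c_1$ equals this sum exactly.
With $T:=c_1-z\PP_1$, equation~\eqref{eq:crt} and
$y=((T\cnt1+c_2)\cnt1-z\PP_2)\cnt1$ become
\begin{align*}
x&=T+\sum_\ell(s_\ell-s_{\ell1})w_\ell-z(\PP-\PP_1),\\
y&=T\cnt3+\sum_\ell(s_\ell-s_{\ell1})w_\ell\cnt{N+3}-z(\PP-\PP_1)\cnt2.
\end{align*}
In the first line, the magnitudes of the terms other than $T$ add up to at most
$M:=(\eta+u)\rho\PP\le\frac54\eta\rho\PP$.
In particular, $|T|\le|x|+M$.
Subtracting the two lines and using $N+6\le2(N+2)$, we obtain
\[
|y-x|\le1.01u\bigl(3|x|+(N+6)M\bigr)
\le3\bigl(3u|x|+(N+2)\eta u\rho\PP\bigr)\le3(R_{64})_{ij}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\hat a_{ih}:=2^{-\mu_i}a'_{ih}$ and $\hat b_{hj}:=2^{-\nu_j}b'_{hj}$.
Truncation changes a number by less than $1$ and does not increase its
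magnitude.
Hence
\[
|a_{ih}b_{hj}-\hat a_{ih}\hat b_{hj}|
\le|\hat a_{ih}|\,|b_{hj}-\hat b_{hj}|+|a_{ih}-\hat a_{ih}|\,|b_{hj}|
\le2^{-\nu_j}|a_{ih}|+2^{-\mu_i}|b_{hj}|.
\]
We sum over $h$ and add the rescaled reconstruction error.
Lemma~\ref{lem:crt} applies by~\eqref{eq:margin} and gives
\[
|(AB-C_b)_{ij}|\le2^{-\nu_j}(|A|v)_i+2^{-\mu_i}(v^T|B|)_j
+3\cdot2^{-\mu_i-\nu_j}(R_b)_{ij}.
\]
Inserting~\eqref{eq:fine} and using $3\cdot0.51^2<0.79$
proves~\eqref{eq:sharp}.
All terms are nonnegative, so \eqref{eq:main} follows.
\end{proof}

%====================
\section{Discussion}
%====================

Lemma~\ref{lem:crt} takes the place of Lemmas 3--5 of~\cite{UOI}, which treat
the accumulation, the quotient, and the final reduction separately.
It does not need the refined rounding error bounds of Jeannerod and
Rump~\cite{JR13,JR18} used there.
Lemma~5 of~\cite{UOI} states the reconstruction bound with $R_b$ instead of
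$3R_b$.
We neither prove nor need that intermediate statement.
For $b=64$, its derivation bounds the last three rounding errors relative to the
value of a sum whose terms may cancel, and this step does not follow from the
relative error model alone.
Our estimate uses the magnitudes of the terms, so cancellation does not
affect it.

In \cite[Section~5.2]{UOI}, the margin that corresponds to~\eqref{eq:margin} is
obtained by evaluating an inequality for every $N$ and every value of $e'_i$, a
range of $48\cdot2^{29}$ pairs.
The only finite check in our proof is Table~\ref{tab:sig}.
Any proof of such a margin must use some information about the moduli.
Indeed, $A=(32,1,0)$ and $B=(0,1,32)^T$ give $\bar C=1$ and
$A'B'=4^{\lfloor\PP'\rfloor}$, which is close to $\PP/2$ whenever $\PP$ is just
above an odd power of two.

The statement of \cite[Theorem~2]{UOI} does not repeat that paper's standing
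assumption on the moduli, but the exhaustive evaluation in its proof covers only
the standard list.
Theorem~\ref{thm:main} covers that list and every other admissible choice that
satisfies~\eqref{eq:gap}.
If \eqref{eq:gap} fails, our proof still gives~\eqref{eq:sharp} at each entry
with $\bar c_{ij}\ne1$, and we make no claim about the remaining entries.

%====================
\section{Conclusion}
%====================

Under (A1)--(A3), with $k\le2^{17}$ and the standard moduli, the error bound of
Uchino, Ozaki, and Imamura follows from one two-sided estimate of the scaling
exponents and a count of the roundings in the CRT sum.
The same argument removes the term $kE$ and reduces the other terms by the
factors $0.51$ and $0.79$.
To carry the bound over to another set of at most 49 pairwise coprime INT8
moduli, it suffices to test the single inequality~\eqref{eq:gap}.

\end{document}
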